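# A short proof of a sufficient condition for joint support set reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Ryu and Lee [1] showed that $M=\Omega\left(\frac KS\log(N/K)+K\right)$ measurements per vector let a joint typical decoder find the common support set of $S$ vectors in $\mathbb R^N$, each $K$ sparse, as $S\to\infty$ or $N\to\infty$. The measurements and the noise are Gaussian, and the residual covariance of every incorrect support set must have its smallest eigenvalue above the noise variance by a fixed margin. We prove this theorem from Chebyshev's inequality and one rescaling of a Gaussian density. The proof keeps the decoder and the thresholds on $M$, treats both limits at once, and covers both a shared measurement matrix and independent ones. For a shared matrix, we observe that the eigenvalue hypothesis forces $S=1$. For fixed $N$ and $K$ and $S\to\infty$, we replace it by a lower bound on the average energy of each nonzero coordinate.

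**Keywords:** compressed sensing, joint support set, joint typicality

## 1. Introduction

In compressed sensing [2], a $K$ sparse vector in $\mathbb R^N$ is observed through $M$ linear measurements, and a basic task is to locate its nonzero entries. The multiple measurement vectors (MMV) model [3] has $S$ such vectors with a common support set. The question is how far $M$ can be lowered by decoding them together.

Duarte *et al.* [4] and Tang and Nehorai [5] gave sufficient conditions for large $S$. Park, Ryu and Lee [1, Theorem 6] obtained the condition $M=\Omega\left(\frac KS\log(N/K)+K\right)$ under an eigenvalue hypothesis, using lemmas whose proofs are deferred to [6]. The closest other work is that of Park, Yu and Lee [7], who carry out the same argument for independent matrices. That argument computes the moment generating functions of two quadratic forms, one as a product over the spectrum of a covariance matrix. It then derives Chernoff bounds for three tails and takes the limits regime by regime.

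For $S=1$, Akçakaya and Tarokh [8], who introduced the decoder, use two chi-square tail inequalities and a sum over the overlap with the correct set. Rahnama Rad [9] obtains a sharper dependence on the signal strength for least squares, through the spectrum of a difference of projections.

Here, we give a shorter proof of the theorem of [1], under the same hypothesis. First, there is only one correct set, so Chebyshev's inequality is enough for it. Second, an incorrect set is excluded by rescaling the density of its residual and using that a density has total mass one. This needs no moment generating function, diagonalization, optimization or quoted concentration inequality. Third, one estimate covers every way in which $S$, $N$ and $K$ can grow.

The ingredients are classical, and our contribution is the shorter route through them. The projection step and the union bound are those of [1], [7], [8]. Pairing a weak law with a pointwise comparison of densities is the textbook method for Stein's lemma [10]. Rescaling a Gaussian is a folklore form of exponential tilting, and a similar device appears in [11].

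Sec. 2 fixes the model, Sec. 3 gives the decoder and two lemmas, Sec. 4 proves the theorem, and Sec. 5 concludes.

## 2. Notations and system model

Bold letters denote vectors and matrices, and logarithms are natural. Let $1\le K<N$ and $M>K$, and put
$$D:=S(M-K).$$
A *candidate* is a set $\mathcal J\subset\{1,\dots,N\}$ with $|\mathcal J|=K$. The deterministic vectors $\mathbf x_1,\dots,\mathbf x_S\in\mathbb R^N$ all have the candidate $\mathcal I$ as their support set. We observe the matrices $\mathbf F_s$ and the vectors
$$\mathbf y_s=\mathbf F_s\mathbf x_s+\mathbf n_s\in\mathbb R^M,\qquad s=1,\dots,S.\tag{1}$$
Each $\mathbf F_s$ has i.i.d. $\mathcal N(0,1)$ entries. The noise entries are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed, and are independent of the matrices. The matrices are either *shared*, $\mathbf F_1=\dots=\mathbf F_S$, as in [1], or *independent*, as in [7]. We write $\mathbf f_{s,u}$ for column $u$ of $\mathbf F_s$, and $\mathbf F_{s,\mathcal J}$ for the submatrix with columns in $\mathcal J$.

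Removing from $\mathbf y_s$ the terms indexed by a candidate $\mathcal J$ leaves
$$\mathbf c_s:=\sum_{u\in\mathcal I\setminus\mathcal J}x_s(u)\mathbf f_{s,u}+\mathbf n_s .$$
These vectors are centered and jointly Gaussian, with $\mathbb E[\mathbf c_s\mathbf c_t^T]=\Sigma_{\mathcal J}(s,t)\,\mathbf I_M$ for an $S\times S$ matrix $\boldsymbol\Sigma_{\mathcal J}$. This matrix is diagonal in the independent case. As in [1], let $\mathbf R_{\mathcal J}=\boldsymbol\Sigma_{\mathcal J}\otimes\mathbf I_{M-K}$ be the covariance matrix of the first $M-K$ entries of $\mathbf c_1,\dots,\mathbf c_S$, stacked. Note that $\mathbf R_{\mathcal I}=\sigma^2\mathbf I_D$. Let $\lambda_{\min}$ be the smallest eigenvalue among all $\mathbf R_{\mathcal J}$ with $\mathcal J\ne\mathcal I$.

The hypothesis of [1] is $\lambda_{\min}>\sigma^2$. The proof there uses Gaussian matrices and treats this margin as a constant in the limit. We make the latter explicit by assuming $\lambda_{\min}\ge\lambda$ for a fixed $\lambda>\sigma^2$.

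## 3. Joint typical decoder

Let $\mathbf Q(\mathbf A)$ be the orthogonal projection onto the orthogonal complement of the range of $\mathbf A$, and let
$$Z_{\mathcal J}:=\sum_{s=1}^S\|\mathbf Q(\mathbf F_{s,\mathcal J})\mathbf y_s\|^2 .$$

**Definition 1** ([1], [7], [8])**:** For $\delta>0$, a candidate $\mathcal J$ is *$\delta$-jointly typical* if every $\mathbf F_{s,\mathcal J}$ has rank $K$ and
$$|Z_{\mathcal J}-D\sigma^2|<D\varepsilon,\qquad\text{where }\varepsilon:=\frac{M\delta}{M-K}.\tag{2}$$

This is the inequality of [1] multiplied by $SM$. The joint typical (JT) decoder succeeds when $\mathcal I$ is typical and no other candidate is. We write $P_{\rm fail}$ for the probability that it does not succeed.

**Lemma 2:** For every candidate $\mathcal J$, the rank condition holds almost surely, and $Z_{\mathcal J}$ is distributed as $\|\mathbf w\|^2$ with $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf R_{\mathcal J})$.

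*Proof:* Condition on the Gaussian matrices $\mathbf F_{s,\mathcal J}$. They have rank $K$ almost surely and are independent of $(\mathbf c_1,\dots,\mathbf c_S)$. Write $\mathbf Q(\mathbf F_{s,\mathcal J})=\mathbf U_s\mathbf U_s^T$, where $\mathbf U_s$ has $M-K$ orthonormal columns, and take all $\mathbf U_s$ equal in the shared case. Since $\mathbf y_s-\mathbf c_s$ lies in the range of $\mathbf F_{s,\mathcal J}$, we have $Z_{\mathcal J}=\sum_s\|\mathbf U_s^T\mathbf c_s\|^2$. The Gaussian vectors $\mathbf U_s^T\mathbf c_s$ have covariance blocks
$$\Sigma_{\mathcal J}(s,t)\,\mathbf U_s^T\mathbf U_t=\Sigma_{\mathcal J}(s,t)\,\mathbf I_{M-K},$$
because either $\mathbf U_s=\mathbf U_t$ or $\Sigma_{\mathcal J}(s,t)=0$. ∎

**Lemma 3:** Let $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf R)$ in $\mathbb R^D$, where all eigenvalues of $\mathbf R$ are at least $\lambda>0$. Then, for $0<\theta<1$,
$$\mathbb P\{\|\mathbf w\|^2\le\theta\lambda D\}\le\left(\theta e^{1-\theta}\right)^{D/2}.$$

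*Proof:* Let $p$ be the density of $\mathbf w$. On the ball $\|\mathbf v\|^2\le\theta\lambda D$ we have $\mathbf v^T\mathbf R^{-1}\mathbf v\le\theta D$, so
$$p(\mathbf v)=\exp\left(\frac{1-\theta}{2\theta}\,\mathbf v^T\mathbf R^{-1}\mathbf v\right)p\!\left(\frac{\mathbf v}{\sqrt\theta}\right)\le e^{(1-\theta)D/2}\,p\!\left(\frac{\mathbf v}{\sqrt\theta}\right).\tag{3}$$
Integrate over the ball, and use $\int_{\mathbb R^D}p(\mathbf v/\sqrt\theta)\,d\mathbf v=\theta^{D/2}$. ∎

## 4. Main results

The following is Theorem 6 of [1], with an explicit constant.

**Theorem 4:** Fix $\lambda>\sigma^2$ and $0<\varepsilon<\lambda-\sigma^2$, and put
$$\theta:=\frac{\sigma^2+\varepsilon}{\lambda}<1,\qquad a:=\frac{\theta-1-\log\theta}{2}>0 .$$
In model (1), with shared or independent matrices, suppose that $\lambda_{\min}\ge\lambda$. Then the JT decoder with $\delta=(1-K/M)\varepsilon$ satisfies
$$P_{\rm fail}\le\frac{2\sigma^4}{D\varepsilon^2}+\binom NK e^{-aD}.\tag{4}$$
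Consequently, for any fixed $c>1+1/a$, the condition
$$M\ge c\left(\frac KS\log\frac NK+K\right)\tag{5}$$
implies that $P_{\rm fail}\to0$ as $S\to\infty$ or $N\to\infty$. The sparsity $K$ may vary along the limit.

*Proof:* By Lemma 2, $Z_{\mathcal I}$ is distributed as a sum of $D$ independent squares of $\mathcal N(0,\sigma^2)$ variables, so it has mean $D\sigma^2$ and variance $2D\sigma^4$. By Chebyshev's inequality, $\mathcal I$ violates (2) with probability at most $2\sigma^4/(D\varepsilon^2)$. An incorrect candidate satisfies (2) only if $Z_{\mathcal J}\le D(\sigma^2+\varepsilon)=\theta\lambda D$. By Lemmas 2 and 3, this has probability at most $e^{-aD}$. The union bound gives (4).

Let $L:=K\log(N/K)+KS$. Then $\binom NK\le(eN/K)^K\le e^L$, and (5) gives $D\ge cL-KS\ge(c-1)L$. Hence
$$P_{\rm fail}\le\frac{2\sigma^4}{(c-1)\varepsilon^2L}+e^{-(a(c-1)-1)L}.$$
Both terms tend to zero, since $L\ge\log(N/K)+(K-1)+S\ge\log N+S$. ∎

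This completes the proof of the theorem of [1]. It does not depend on the rest of this section.

**Comments:** First, the shorter proof costs no measurements. The bound (4) tends to zero whenever $aD-\log\binom NK\to\infty$. For any fixed $c'>1/a$, this happens in each of the following cases:

- $N$ and $K$ are fixed, $S\to\infty$, and $M\ge K+1$;
- $N/K\to\infty$ and $M\ge K+c'\frac KS\log(N/K)$;
- $N\to\infty$, $K/N\to\alpha\in(0,1)$, and $M\ge K+c'(1-\log\alpha)\frac KS$.

These are the thresholds of [7, Theorems 1–3]. The first two also cover the constants allowed by the proof in [1].

Second, the range of $\varepsilon$ is the one stated in [7]. It amounts to $d_1(M)<1$ in the notation of [1], which Lemma 4 there also needs. One may instead hold $\delta\in(0,\lambda-\sigma^2)$ fixed. Then (5) gives $\delta\le\varepsilon\le c\delta/(c-1)$. For large $c$, both $\varepsilon$ and $a$ stay bounded away from zero, and the same proof applies.

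Third, the first term of (4) decays only polynomially, which is all that the theorem needs. An exponential rate, as in [1], also follows from (3). When $\mathbf R=\sigma^2\mathbf I_D$ and $\theta>1$, inequality (3) holds on $\|\mathbf v\|^2\ge\theta\sigma^2D$. Thus the choices $\theta=1\pm\varepsilon/\sigma^2$ bound the two tails of $Z_{\mathcal I}$; the lower tail has probability zero if $\varepsilon\ge\sigma^2$.

Last, the eigenvalue hypothesis means different things in the two models. For independent matrices, $\lambda_{\min}=\sigma^2+\min_{s,\,u\in\mathcal I}x_s(u)^2$, so it only keeps the nonzero entries away from zero. For a shared matrix,
$$\boldsymbol\Sigma_{\mathcal J}=\sigma^2\mathbf I_S+\mathbf G,\qquad G(s,t):=\sum_{u\in\mathcal I\setminus\mathcal J}x_s(u)x_t(u).$$
If $\mathcal J$ misses exactly one index of $\mathcal I$, then $\mathbf G$ has rank one. So, in the model as written in [1], the hypothesis can hold only for $S=1$. This is why we proved Theorem 4 for both models. A rescaling that depends on the direction recovers the limit $S\to\infty$ for a shared matrix, under a hypothesis that can be met.

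**Proposition 5:** In model (1) with a shared matrix, suppose that $\frac1S\sum_s x_s(u)^2\ge\gamma\sigma^2$ for all $u\in\mathcal I$, where $\gamma>0$. Then the JT decoder with $\varepsilon=\sigma^2S^{-1/3}$ satisfies
$$P_{\rm fail}\le\frac{2}{S^{1/3}}+\binom NK\left(\frac{9}{\gamma S^{1/3}}\right)^{(M-K)/2}.$$
In particular, for fixed $N$, $K$ and $\gamma$, any $M\ge K+1$ is sufficient as $S\to\infty$.

*Proof:* Scale so that $\sigma=1$. The first term comes from Chebyshev's inequality, as before. Fix $\mathcal J\ne\mathcal I$, and let $p$ be the density of $\mathcal N(\mathbf 0,\mathbf R_{\mathcal J})$. Put $\tau:=S^{-2/3}$ and $\mathbf T:=(\mathbf I_D+\tau\mathbf R_{\mathcal J})^{1/2}$, so that $p(\mathbf v)=e^{\tau\|\mathbf v\|^2/2}p(\mathbf T\mathbf v)$. Integrating over $\|\mathbf v\|^2\le D(1+\varepsilon)$ and using $S\tau\varepsilon=1$, we get
$$\mathbb P\{Z_{\mathcal J}\le D(1+\varepsilon)\}\le\frac{e^{\tau D(1+\varepsilon)/2}}{\det\mathbf T}=\left(\frac{e^{S\tau+1}}{\det((1+\tau)\mathbf I_S+\tau\mathbf G)}\right)^{(M-K)/2}.$$
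Expanding the last determinant in the nonnegative eigenvalues of $\mathbf G$ shows that it is at least $(1+\tau)^{S-1}\tau\operatorname{tr}\mathbf G$. Here $\tau\operatorname{tr}\mathbf G\ge\gamma S^{1/3}$, and
$$(1+\tau)^{S-1}\ge\tfrac12e^{S(\tau-\tau^2/2)}\ge\tfrac12e^{S\tau-1/2}.$$
Since $2e^{3/2}<9$, the union bound finishes the proof. ∎

The limit $N\to\infty$ with $S$ fixed also survives for a shared matrix, if the nonzero entries stay away from zero. Applying Theorem 4 to $\mathbf y_1$ alone shows that (5) is sufficient with $cS$ in place of $c$. Some dependence of the constant on $S$ is then unavoidable. For $K=1$ and all nonzero entries equal to $\sigma$, the converse of Jin and Rao [12, Theorem 2] says that no decoder has vanishing error probability, averaged over the support set, if $\limsup_{N\to\infty}(\log N)/M>\frac12\log(1+S)$.

## 5. Conclusions

For Gaussian measurements and noise with a fixed eigenvalue margin, the sufficiency of $M=\Omega\left(\frac KS\log(N/K)+K\right)$ follows from Chebyshev's inequality, the pointwise inequality (3) and a union bound. One argument covers both limits and both matrix models, and it keeps the known thresholds. For a shared matrix, the margin exists only when $S=1$. A lower bound on the average energy of each nonzero coordinate can take its place when $N$ and $K$ are fixed and $S\to\infty$.
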